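\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\N}{\mathcal N}
\newcommand{\tO}{\widetilde O}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Scalable Clustering Below $Nm$ Time: Gaussian Mixture Models with Arbitrary Centers and Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clustering $N$ observations by comparing each of them with $m$ centers takes $Nm$ comparisons. This paper shows that a high-dimensional Gaussian mixture with comparable weights can be clustered exactly in time that grows as $Nm^{2\omega/3-1+\eta}$, where $\omega$ is the exponent of matrix multiplication and $\eta>0$ is arbitrary. For small $\eta$ this is below $Nm^{0.582}$. The centers are arbitrary, the covariances are unknown and may differ, and the outliers may have any distribution. Each cluster must be separated from the other observations by a relative gap $\epsilon$. The exponent does not depend on $\epsilon$, provided that the effective dimension is at least $\mathrm{poly}(1/\epsilon)\log N(\log\log N)^2$. It matches the best known exponent for the light bulb problem, which is the special case of one planted pair among random points. For spherical components in $\mathbb R^p$, an exponent below one persists down to a separation of about $p^{1/4+\eta}$ standard deviations, and down to about $p^{\eta}$ if the centers are known.
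\end{abstract}

\section{Introduction}

Clustering is often applied to data in which the number of groups is itself large, such as faces or object categories. The $k$-means algorithm \citep{lloyd} and the EM algorithm compare each of the $N$ observations with each of the $m$ centers. When $m$ is in the millions, even one such pass is too expensive.

\citet{zhou} introduced Scalable Clustering by Robust Loss Minimization (SCRLM), which exactly recovers the labels of a Gaussian mixture model (GMM) with outliers in $\mathbb R^p$ using $O(Nmp\log m)$ operations. Their guarantee assumes that the centers and the outliers are independent standard Gaussian vectors. They leave two goals for future work: choosing the bandwidth of the loss, and handling up to millions of clusters. The second goal leads to a basic question. \emph{Is the product $Nm$ necessary for clustering a Gaussian mixture?}

Known tools help in two cases. If the clusters are far apart relative to their radii, hashing gives a polynomial saving. If the centers are random, different clusters are nearly orthogonal, and algorithms based on fast matrix multiplication apply. Outside these cases one has to use worst-case approximate nearest neighbor search. Its saving vanishes as the gap between the clusters shrinks, and under the Strong Exponential Time Hypothesis (SETH) it must vanish \citep{rub}. This paper shows that the randomness of the Gaussian noise is enough to avoid that obstruction, wherever the centers are.

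The paper makes the following contributions.
\begin{enumerate}
\item An algorithm, Scalable Clustering by Cone Removal (SCCR), is developed for GMMs with arbitrary centers, unknown covariances and an arbitrary outlier distribution. It uses no bandwidth or other length scale.
\item SCCR is proved to recover every isolated cluster exactly, with the factor $m$ in the running time replaced by $m^{2\omega/3-1+\eta}$. To our knowledge, this is the first bound for arbitrary centers whose exponent stays away from one as the gap tends to zero.
\item A polynomial saving in $m$ is proved down to the classical separation $p^{1/4}$ of distance-based clustering, up to a factor $p^\eta$ and logarithms.
\item If the centers are known, a polynomial saving is proved for labeling the observations, down to the separation at which labeling becomes impossible, again up to a factor $p^\eta$ and logarithms.
\end{enumerate}
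Section \ref{sec:lit} reviews earlier work. Section \ref{sec:alg} presents the algorithm and its guarantees, Section \ref{sec:comp} compares them with known bounds, and Section \ref{sec:conc} concludes. All proofs are in the appendices.

\section{Literature Reviews}\label{sec:lit}

\citet{das} gave an algorithm for learning Gaussian mixtures whose centers are about $\sqrt p$ standard deviations apart. \citet{ak} and \citet{ds} reduced this to about $p^{1/4}$, which is where pairwise distances begin to reveal the labels. Spectral and moment methods \citep{vw,ll} tolerate smaller separations when the clusters have many observations. None of these algorithms runs in less than $Nm$ time. Constant-factor approximations to the $k$-means objective can be computed in almost linear time \citep{dts}, but when the gap is small such an approximation need not say anything about the labels.

Locality-sensitive hashing \citep{im} finds a $(1+\epsilon)$-approximate nearest center in time $m^{1-\Theta(\epsilon)}$. \citet{ar} improved the constant by removing dense caps until the remaining data look random. For a batch of queries, \citet{acw} obtained the exponent $1-\widetilde\Omega(\epsilon^{1/3})$. \citet{rub} proved that, under SETH, no exponent below one works for all $\epsilon>0$. \citet{aakk} and \citet{ksw} studied nearest neighbor search under large Gaussian noise, assuming that the noiseless points lie in a low-dimensional subspace.

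In the light bulb problem, one weakly correlated pair is hidden among $N$ independent random vectors. \citet{val} solved it in subquadratic time with an exponent that does not depend on the correlation. \citet{kkk} improved the exponent to $2\omega/3+\eta$, and \citet{alman} simplified their algorithm. These methods extend to any unit vectors for which all but a few inner products are much smaller than the one sought. A mixture with arbitrary centers has no such property, since its centers can form nested groups at many scales.

SCCR borrows from this work. Its overall plan of removing dense regions follows \citet{ar}. Its overlapping cuts (Lemma \ref{lem:cut}) are those used by \citet{indyk} for the $\ell_\infty$ norm. Its listing step (Lemma \ref{lem:list}) is a variant of the algorithm of \citet{kkk}, with product features as in \citet{kk} and with indices decoded from sketches as in \citet{pagh}. The new ingredients are a cosine function that detects Gaussian clusters at every scale and is insensitive to their noise, and a three-stage scheme in which the listing step creates the sparsity that it needs at the next stage.

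\section{Scalable Clustering by Cone Removal}\label{sec:alg}

Let $x_1,\dots,x_N\in\mathbb R^p$ be independent observations from
\begin{equation}\label{eq:model}
\sum_{j=1}^m w_j\,\N(\mu_j,\Sigma_j)+w_{-1}O,\qquad m\le N,
\end{equation}
where $O$ is an arbitrary distribution of outliers. The \emph{cluster} $C_j$ is the set of indices drawn from component $j$. Put $v_j=\tr\Sigma_j>0$. In high dimension the points of $C_j$ lie close to the sphere of radius $\sqrt{v_j}$ around $\mu_j$. The cluster is called \emph{$\epsilon$-isolated} if
\begin{equation}\label{eq:iso}
\|x_i-\mu_j\|^2\ge(1+\epsilon)v_j\qquad\text{for all }i\notin C_j .
\end{equation}
For equal covariances $\sigma^2I_p$ and no outliers, a distance $\sigma\sqrt{2\epsilon p}$ between the centers is enough (Corollary \ref{cor}). The centers can thus be much closer to each other than to their own observations. In the model of \citet{zhou}, if $p$ is a large multiple of $\log N$, all clusters of variance at most one are $1/2$-isolated with high probability.

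\subsection{The Cosine Function}

The algorithm works with a set $S$ of points called \emph{anchors}. The other points are called \emph{queries}. Given two reference anchors $o,o'$, define
\begin{equation}\label{eq:cos}
\Gamma(a,i)=\ip{u_a}{y_i},\qquad
u_a=\frac{x_a-x_o}{\|x_a-x_o\|},\qquad
y_i=\frac{x_i-x_{o'}}{\sqrt{\|x_i-x_{o'}\|^2+r_i}},
\end{equation}
with $0/0=0$. The offset $r_i$ is zero for every observation. It is needed only when known centers are added as points, and the center $\mu_j$ then has offset $v_j$.

Let $C$ be an isolated cluster that contains neither reference point. If $a\in C$ and $oo'$ is a shortest side of the triangle $aoo'$, then $\Gamma(a,\cdot)\ge\epsilon/16$ on all of $C$. If $a\notin C$, then $u_a$ is independent of the noise in $C$, so $\Gamma(a,\cdot)$ is almost constant on $C$.

By the first property, clusters can be found by listing the large entries of $\Gamma$. Listing is fast if few entries are even moderately large. By the second property, a cone $\{i:\pm\Gamma(a,i)\ge b\}$ can be moved to a separate subproblem without breaking any cluster, at the cost of a small overlap. Removing the cones of randomly chosen rows makes the remaining columns of $\Gamma$ sparse. This allows more rows to be processed in the same time, and after two such rounds all rows can be processed.

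Fix $\epsilon,\eta\in(0,1]$ and write $L=\log N$. The algorithm has two settings:
\begin{equation}\label{eq:settings}
\begin{array}{llllll}
\text{(a)}&\alpha=1/3,&\gamma=2/\eta,&s=18/\eta^2,&\beta=2\omega/3-1+\eta;\\[2pt]
\text{(b)}&\alpha=\eta/80,&\gamma=\eta/5,&s=2+\eta,&\beta=1-\eta/50 .
\end{array}
\end{equation}
In both settings the remaining parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\lambda_3=\epsilon/16,\qquad \lambda_2=(\lambda_3/2)^{1+\gamma},\qquad \lambda_1=(\lambda_2/2)^{1+\gamma},\\
K=\lceil4\log(34L)\rceil,\qquad \delta=\frac{\lambda_1}{2K+1},\qquad \theta=\frac\delta6,\qquad \Lambda=400L .
\end{gathered}
\end{equation}

SCCR builds a sparse graph $\mathcal G$ on the points. Let $\mathcal G_t$ consist of its edges of squared length at most $t$. A set of at least two points is \emph{persistent} if, for some $t\ge 0$, it is a connected component of both $\mathcal G_t$ and $\mathcal G_{(1+\epsilon/8)t}$. Any two such components are nested or disjoint, so the minimal persistent sets are disjoint. The procedure is given in Algorithms \ref{alg:main}--\ref{alg:cut}.

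\begin{algorithm}[!ht]
\caption{Scalable Clustering by Cone Removal (SCCR)}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf Input:} $x_1,\dots,x_N$, the numbers $\epsilon,\eta$, and a lower bound $w>0$ on $w_1,\dots,w_m$.
\State Replace each $x_i$ by its random projection $\Pi x_i\in\mathbb R^{p'}$ (Appendix \ref{app:A}).
\State Let $S$ be the first $\min(N,\lceil5L/w\rceil)$ indices, and let $\mathcal G$ have no edges.
\State Run \textsc{Link}$(S,\{1,\dots,N\}\setminus S)$.
\State {\bf Output:} the minimal persistent sets of $\mathcal G$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{\textsc{Link}$(A,B)$, for anchors $A$ and queries $B$}\label{alg:link}
\begin{algorithmic}[1]
\State Set $n=|A|$. If $n<10$, join each point of $A$ to all of $A\cup B$ and return.
\State Choose $o,o'\in A$ and a set of rows $E\subset A$ by Lemma \ref{lem:ref}.
\State Join $o$ and $o'$ to all of $A\cup B$. Set $g=\lfloor n^\alpha\rfloor$ and the active set $U=A\cup B$.
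\For{$t=1,2,3$}
\State If $t\le2$, put each $a\in E$ in $E_t$ independently with probability $\min(1,\frac{\Lambda g^t}{2n})$. If $t=3$, set $E_t=E$.
\State List all $(a,i)\in E_t\times U$ with $|\Gamma(a,i)|\ge\lambda_t$ by Proposition \ref{prop:list}, in batches of $n$ columns. Add these pairs to $\mathcal G$ as edges.
\State If $t\le2$, run \textsc{Cut}$(\Gamma(a,\cdot))$ and \textsc{Cut}$(-\Gamma(a,\cdot))$ for each $a\in E_t$ in turn.
\EndFor
\State Run \textsc{Link}$((U\cap A)\setminus E,\ U\cap B)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{\textsc{Cut}$(f)$, called at stage $t$ of \textsc{Link}$(A,B)$}\label{alg:cut}
\begin{algorithmic}[1]
\State For $0\le k\le K$ set $b_k=2\lambda_t-(2k+1)\delta$ and $W_k=\{i\in U\cap A:f(i)\ge b_k\}$.
\If{$W_0=\emptyset$}
\State Delete from $U$ the queries with $f(i)\ge2\lambda_t$.
\Else
\State Choose $k<K$ with $|W_{k+1}|^{4/3}\le n^{1/3}|W_k|$.
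\State Set $B'=\{i\in U\cap B:f(i)\ge b_k-\delta\}$ and run \textsc{Link}$(W_{k+1},B')$.
\State Delete $W_k\cup B'$ from $U$.
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

The statements use the following notation.
\begin{itemize}
\item $q=\min_j\tr\Sigma_j/\|\Sigma_j\|$: the effective dimension, equal to $p$ for spherical components
\item $w$: the lower bound on the weights, so that $1/w=O(m)$ for comparable weights
\item $\omega$: the exponent of matrix multiplication
\item $c_0,c_1$: sufficiently large absolute constants
\item $\tO(\cdot)$: a bound up to a constant and a power of $\log(Np)$, both depending only on $\eta$
\end{itemize}
Running time counts operations on real numbers, including random draws. Throughout, $N$ is larger than an absolute constant.

\begin{assumption}\label{ass}
For one of the two settings in \eqref{eq:settings}, $q\ge c_0\,(64/\epsilon)^{s}\log N\,(\log\log N)^2$.
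\end{assumption}

\begin{theorem}\label{thm1}
Let $N$ observations be drawn from \eqref{eq:model} under Assumption \ref{ass}. With probability at least $1-N^{-2}$, SCCR runs in time
\[
\tO\big(Np+N\,w^{-\beta}\,\epsilon^{-4s}\big),
\]
and every $\epsilon$-isolated cluster with at least two points is one of the disjoint sets that it returns.
\end{theorem}

Each cluster is recovered on the strength of its own isolation, whether or not the others are isolated. If all clusters are isolated and have at least two points, any additional output set consists only of outliers. Such sets cannot be ruled out, since $O$ may itself contain a Gaussian component.

The second theorem concerns the assignment of observations to known centers. Its separation condition is weaker, with $\epsilon$ in place of $\sqrt\epsilon$.

\begin{theorem}\label{thm2}
Under Assumption \ref{ass}, suppose that the $\mu_j$ and $v_j$ are known and that $\|\mu_j-\mu_k\|\ge\epsilon\sqrt{v_j}$ for all $k\ne j$. There is an algorithm that, with probability at least $1-N^{-2}$, runs in time $\tO(Np+Nm^\beta\epsilon^{-4s})$ and gives the correct label to every observation that is not an outlier.
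\end{theorem}

For spherical mixtures the two theorems take the following form.

\begin{corollary}\label{cor}
Suppose that there are no outliers, that $\Sigma_j=\sigma^2I_p$ for all $j$, and that $p\ge c_1L(\log L)^2$. Let $\Delta$ be the smallest distance between two centers. Each of the following holds with probability at least $1-N^{-2}$.
\begin{enumerate}
\item[(i)] If $\Delta^2\ge2\epsilon\sigma^2p$ and Assumption \ref{ass} holds, then all clusters with at least two points are recovered in the time given in Theorem \ref{thm1}.
\item[(ii)] If $\Delta^2\ge c_1\sigma^2p^{1/2+\eta/4}\sqrt L\log L$, they are recovered in time $\tO(Nw^{-(1-\eta/50)}p^4)$.
\item[(iii)] If $\sigma$ and the centers are known and $\Delta\ge c_1\sigma p^{\eta/4}\sqrt L\log L$, then all labels are found in time $\tO(Nm^{1-\eta/50}p^4)$.
\end{enumerate}
\end{corollary}
The proofs are given in Appendix \ref{app:D}.

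\subsection{Computational Complexity}

The projection costs $\tO(Np)$, plus the size of its output. Apart from powers of $1/\epsilon$ and logarithms, a call \textsc{Link}$(A,B)$ costs $(|A|+|B|)|A|^\beta$, not counting its recursive calls. Queries are never duplicated, and anchors are duplicated so rarely that $\sum|A|^{4/3}$ does not increase from one level of the recursion to the next. There are $O(\log N)$ levels, so the total is $N|S|^\beta$ up to the same factors.

For comparable weights and fixed $\epsilon$, the bound $\omega<2.3714$ of \citet{adv} gives the running time $\tO(Np+Nm^{0.582})$ in setting (a). The bound $\omega\le9/4$ in the preprint of \citet{oai} would give $\tO(Np+Nm^{1/2+\eta})$. The proofs do not depend on either value.

\section{Comparison with Other Clustering Methods}\label{sec:comp}

The comparison in this section is theoretical, and no experiments are reported. Table \ref{tab} lists the exponent of $m$ in the cost per observation.

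\begin{table}[!ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Method & Centers & Exponent of $m$\\ \hline
SCRLM \citep{zhou} & random & $1$\\
Hashing \citep{ar} & arbitrary & $1-\Theta(\epsilon)$\\
Polynomial method \citep{acw} & arbitrary & $1-\widetilde\Omega(\epsilon^{1/3})$\\
Correlation search \citep{kkk} & nearly orthogonal & $2\omega/3-1+\eta$\\
SCCR, setting (a) & arbitrary & $2\omega/3-1+\eta$\\ \hline
\end{tabular}
\caption{Cost per observation at a small relative gap $\epsilon$. The last two rows require the dimension to exceed $\log N$ by a power of $1/\epsilon$ that depends on $\eta$.}\label{tab}
\end{table}

\textbf{The exponent.} Take $O=\N(0,I_p)$ and one component $\N(\mu,(1-r)I_p)$ of weight $w=2/N$, with $\mu\sim\N(0,rI_p)$. With constant probability the cluster has exactly two points, and the data are then a Gaussian light bulb instance with correlation $r$. Theorem \ref{thm1} with $\epsilon=r$ solves it in time $\tO(Np+N^{2\omega/3+\eta})$ for fixed $r$. A smaller limiting exponent in Theorem \ref{thm1} would therefore improve on \citet{kkk} for this problem.

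\textbf{The dimension.} When each cluster has two points with a small correlation $r$, exact recovery requires $p=\Omega(r^{-2}\log N)$ regardless of running time \citep{dck}. The power $s=2+\eta$ in setting (b) is thus close to the statistical limit for small clusters. Likewise, $m$ equidistant known centers cannot be told apart unless $\Delta=\Omega(\sigma\sqrt{\log m})$, which should be compared with Corollary \ref{cor}(iii).

\textbf{Limitations.} The bounds are asymptotic. They rely on fast matrix multiplication, have large constants, and improve on $Nm$ only if $1/\epsilon$ is at most a small power of $m$. Hashing has a better exponent when the gap is large. Assumption \ref{ass} also contains a factor $(\log\log N)^2$ that SCRLM does not need.

\section{Conclusion}\label{sec:conc}

Exact clustering of a Gaussian mixture does not require $Nm$ time. In high dimension, mixtures with arbitrary centers, unknown covariances and outliers can be clustered with the best exponent known for finding a single weakly correlated pair among random points. The only properties of the noise that are used are that its length concentrates and that it is nearly orthogonal to the rest of the data.

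Three questions remain. The first is whether the factor $(\log\log N)^2$ can be removed. The second is whether a fixed polynomial saving is possible at $s=2$; for a related question about uniformly random points, see \citet{aaz}. The third is whether an exponent independent of $\epsilon$ can be obtained without fast matrix multiplication.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}
Appendix \ref{app:A} establishes the properties of the cosine function. Appendix \ref{app:B} proves that \textsc{Link} connects each cluster, and Appendix \ref{app:C} bounds its running time. Appendix \ref{app:D} proves the main results.

\appendix
\section{Preliminaries}\label{app:A}

Besides the Chernoff and Hoeffding bounds, three known facts are used.
\begin{itemize}
\item[(F1)] \citep[Lemma 1]{lm} If $\xi\sim\N(0,\Sigma)$ and $t>0$, then with probability at least $1-2e^{-t}$,
\[
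\big|\|\xi\|^2-\tr\Sigma\big|\le2\sqrt{t\tr\Sigma^2}+2t\|\Sigma\|.
\]
\item[(F2)] Let $\Pi$ pad a vector to a length that is a power of two, apply random signs and the Hadamard transform \citep{ac}, and then sample and rescale $p'=O(\theta^{-2}\log^2(Np))$ coordinates. This takes time $O(p\log p+p')$. For fixed $h,h'$, with probability at least $1-N^{-10}$,
\[
|\ip{\Pi h}{\Pi h'}-\ip h{h'}|\le(\theta/3)\|h\|\|h'\|.
\]
Indeed, by Hoeffding's bound the squared coordinates of a transformed unit vector are all $O(\log(Np)/p)$. Chernoff's bound then controls the sampled norm, and polarization gives the inner product.
\item[(F3)] Let $\MM(t_1,t_2,t_3)$ be the cost of multiplying a $t_1\times t_2$ matrix by a $t_2\times t_3$ matrix, with sizes rounded up. Then $\MM(t,t,t)\le t^{\omega+o(1)}$, where $\omega\ge2$, and $\MM(t,t^{0.17},t)\le t^{2+o(1)}$ \citep{cop}.
\end{itemize}

In both settings $2(1+\gamma)^2\le s$. Hence \eqref{eq:par} and Assumption \ref{ass} give
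\begin{equation}\label{eq:num}
\lambda_1\ge(\lambda_3/4)^{(1+\gamma)^2}\ge(\epsilon/64)^{s/2},\qquad
36\sqrt{L/q}\le\theta\le\epsilon/200 .
\end{equation}

Consider any collection of points $x_i$ with offsets $r_i\ge0$. A set $C$ of indices is \emph{$\theta$-regular} around $(\mu,v)$ if the vectors $\xi_i=x_i-\mu$, $i\in C$, satisfy:
\begin{itemize}
\item[(R1)] $\big|\|\xi_i\|^2+r_i-v\big|\le\theta v$, and $|\ip{\xi_i}{\xi_{i'}}|\le\theta v$ for $i\ne i'$;
\item[(R2)] $|\ip{\xi_i}h|\le\theta\sqrt v\,\|h\|$ whenever $h$ is a difference of two points of $\{\mu\}\cup\{x_a:a\notin C\}$.
\end{itemize}
Regularity is preserved when points are deleted from the collection. The \emph{extended collection} consists of the observations with offset $0$ and the centers $\mu_j$ with offsets $v_j$. In it, $C_j^+$ denotes $C_j$ together with its center.

\begin{lemma}[Regularity of the clusters]\label{lem:reg}
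With probability at least $1-N^{-3}$, each $C_j^+$ is $\theta$-regular around its center and $v_j$, both before and after the projection, and the projection multiplies every squared distance in the extended collection by a factor in $[1-\theta/3,1+\theta/3]$.
\end{lemma}
\begin{proof}
Condition on the labels and put $\theta'=\theta/3\ge12\sqrt{L/q}$. Fix $j$ and write $v=v_j$. The center has $\xi=0$ and $r=v$, so the conditions involving it are trivial.

Since $\|\Sigma_j\|\le v/q$ and $\tr\Sigma_j^2\le v^2/q$, (F1) with $t=8L$ gives $|\|\xi_i\|^2-v|\le4v\sqrt{8L/q}\le\theta'v$ except with probability $2N^{-8}$. Given $\xi_{i'}$ with $\|\xi_{i'}\|^2\le2v$, the variable $\ip{\xi_i}{\xi_{i'}}$ is a centered Gaussian of variance at most $2v^2/q$. Its absolute value exceeds $\theta'v$ with probability at most $2N^{-36}$. Each $h$ in (R2) is independent of $\xi_i$, so $|\ip{\xi_i}h|>\theta'\sqrt v\|h\|$ has probability at most $2N^{-72}$. By a union bound, all $C_j^+$ are $\theta'$-regular except with probability $O(N^{-7})$.

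Now apply (F2) to all pairs among the at most $4N^2$ differences of points. These differences include the $\xi_i$. The quantities in (R1) change by at most $2\theta'v$. For (R2),
\[
|\ip{\Pi\xi_i}{\Pi h}|\le(1+\sqrt2)\theta'\sqrt v\,\|h\|\le3\theta'\sqrt v\,\|\Pi h\|. \qedhere
\]
\end{proof}

The next two lemmas are deterministic. In both, $C$ is $\theta$-regular around $(\mu,v)$, and the data are scaled so that $v=1$. For $o\notin C$ put $D_o^2=\|\mu-x_o\|^2+1$.

\begin{lemma}[Stability of the cosine]\label{lem:stab}
For $i\in C$ and $o\notin C$,
\begin{equation}\label{eq:dist}
\big|\|x_i-x_o\|^2+r_i-D_o^2\big|\le2\theta D_o^2 .
\end{equation}
If $o,o'\notin C$, and either $a\notin C$ or $x_a=\mu$, then for all $i\in C$,
\begin{equation}\label{eq:stab}
\big|\Gamma(a,i)-\ip{u_a}{\mu-x_{o'}}/D_{o'}\big|\le3\theta .
\end{equation}
\end{lemma}
\begin{proof}
Write $x_i-x_o=h+\xi_i$ with $h=\mu-x_o$. By (R1) and (R2), the left side of \eqref{eq:dist} is at most $2\theta\|h\|+\theta\le2\theta D_o^2$.

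Let $\nu$ be the denominator of $y_i$. By \eqref{eq:dist}, $|1-\nu/D_{o'}|\le2\theta$. Since $|\Gamma|\le1$, the number $\Gamma(a,i)$ is within $2\theta$ of $\Gamma(a,i)\nu/D_{o'}=\ip{u_a}{x_i-x_{o'}}/D_{o'}$. Finally, $|\ip{u_a}{\xi_i}|\le\theta$ by (R2), and $D_{o'}\ge1$.
\end{proof}

\begin{lemma}[The cosine within a cluster]\label{lem:sig}
Let $a,i\in C$ and $o,o'\notin C$, and let $oo'$ be a shortest side of the triangle $aoo'$. Then $\Gamma(a,i)\ge\epsilon/16$ in each of the following cases:
\begin{enumerate}
\item[(i)] all offsets are zero, and $\|x_o-\mu\|^2\ge1+\epsilon/2$;
\item[(ii)] $x_a=\mu$, and $\|x_o-\mu\|\ge\epsilon/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H=\max(\|x_a-x_o\|,\|x_a-x_{o'}\|)$. Because $oo'$ is a shortest side,
\begin{equation}\label{eq:tri}
2\ip{x_a-x_o}{x_a-x_{o'}}=\|x_a-x_o\|^2+\|x_a-x_{o'}\|^2-\|x_o-x_{o'}\|^2\ge H^2 .
\end{equation}

(i) Let $D=\max(D_o,D_{o'})$. Then $D^2\ge2+\epsilon/2$, so $1\le(1/2-\epsilon/12)D^2$. Also $H^2\ge(1-2\theta)D^2$ by \eqref{eq:dist}. With $h=\mu-x_o$, regularity gives
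\[
\ip{x_a-x_o}{x_i-x_a}=\ip{h+\xi_a}{\xi_i-\xi_a}\ge-2\theta\|h\|-2\theta-1\ge-2\theta D^2-1 .
\]
Adding half of \eqref{eq:tri} yields $\ip{x_a-x_o}{x_i-x_{o'}}\ge(\epsilon/12-3\theta)D^2$. By \eqref{eq:dist}, the product of the two denominators in \eqref{eq:cos} is at most $(1+2\theta)D^2$. As $\theta\le\epsilon/200$, the ratio is at least $\epsilon/16$.

(ii) By \eqref{eq:tri}, $\ip{u_a}{\mu-x_{o'}}\ge H/2$. Also $D_{o'}^2\le H^2+1$ and $H\ge\epsilon/2$. Hence \eqref{eq:stab} gives
\[
\Gamma(a,i)\ge\frac{H}{2\sqrt{H^2+1}}-3\theta\ge\frac\epsilon5-3\theta\ge\frac{\epsilon}{16}. \qedhere
\]
\end{proof}

\section{Proof of Key Lemmas and Propositions}\label{app:B}

In this appendix and the next, the input is an arbitrary fixed collection of at most $2N$ points in $\mathbb R^{p'}$ with offsets, and $|S|\le N$. Probabilities refer only to the random choices of \textsc{Link}.

\begin{lemma}[Choice of the reference points]\label{lem:ref}
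Let $n=|A|\ge10$. In time $\tO(np')$, and with probability $1-O(N^{-10})$, one can find distinct $o,o'\in A$ and a set $E\subset A\setminus\{o,o'\}$ with $|E|\ge n/10$ such that, for every $a\in E$:
\begin{enumerate}
\item[(i)] $oo'$ is a shortest side of the triangle $aoo'$;
\item[(ii)] each of the sets $\{i\in A:\Gamma(a,i)>0\}$ and $\{i\in A:\Gamma(a,i)<0\}$ has at most $0.97n$ elements.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $a$ good for $(o,o')$ if (i) holds and (ii) holds with $0.95$ in place of $0.97$. Let $(a,o,o')$ be a uniformly random triple of distinct anchors. By symmetry, (i) has probability at least $1/3$.

Given $a$ and $o$, the sign of $\Gamma(a,i)$ is the sign of $\ip{u_a}{x_i}-\ip{u_a}{x_{o'}}$. In any list of $n$ numbers, at most $0.05n$ are strictly smaller than more than $0.95n$ of the numbers. The same is true with ``larger''. So $a$ is good with probability at least $1/3-0.1n/(n-2)>1/5$. It follows that, with probability at least $1/5-1/8$, a random pair $(o,o')$ has at least $(n-2)/8\ge n/10$ good anchors.

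Try $O(L)$ random pairs. For each pair and each $a$, check (i) directly, and estimate the two proportions in (ii) to within $0.01$ from $O(L)$ random anchors. Put $a$ in $E$ if (i) holds and both estimates are at most $0.96$. With probability $1-O(N^{-10})$ all estimates are accurate and some pair has $|E|\ge n/10$.
\end{proof}

\begin{lemma}[Size of the subproblems]\label{lem:cut}
Suppose that $E$ is as in Lemma \ref{lem:ref}. Then the index $k$ required by \textsc{Cut} exists, and \textsc{Cut} uses only listed entries of $\Gamma$. The calls \textsc{Link}$(A_c,B_c)$ made directly by \textsc{Link}$(A,B)$ and its cuts have disjoint query sets $B_c$, and
\[
|A_c|\le0.97n,\qquad \sum_c|A_c|^{4/3}\le n^{4/3}.
\]
\end{lemma}
\begin{proof}
All thresholds used by \textsc{Cut} are at least $b_K=2\lambda_t-\lambda_1\ge\lambda_t>0$. So only listed entries are used, and $|W_k|\le0.97n$ for all $k$.

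Suppose $W_0\ne\emptyset$ and put $z_k=\log(n/|W_k|)$. Then $z_0\le L$ and $z_K>0.03$. If no $k<K$ were admissible, then $z_{k+1}<\frac34z_k$ for every $k<K$. This would give $z_K<e^{-K/4}L\le1/34<0.03$, a contradiction.

Queries passed to a recursive call are deleted from $U$, so the sets $B_c$ are disjoint. Let $X$ be the set of all deleted anchors. It is the disjoint union of the chosen sets $W_k$, so the calls made by the cuts contribute at most $n^{1/3}|X|$ to the sum. The last call has at most $\min(n-|X|,0.9n)$ anchors, and it contributes at most $n^{1/3}(n-|X|)$.
\end{proof}

A run of \textsc{Link} is \emph{successful} if, in all its recursive calls, the set $E$ is as in Lemma \ref{lem:ref} and all lists are correct. A set $C$ that meets $S$ is \emph{coherent} if the following hold for all $o,o'\in S\setminus C$:
\begin{itemize}
\item[(P1)] if $a\in S\setminus C$, then $|\Gamma(a,i)-\Gamma(a,i')|\le\delta$ for all $i,i'\in C$;
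\item[(P2)] if $a\in S\cap C$ and $oo'$ is a shortest side of $aoo'$, then $\Gamma(a,i)\ge\lambda_3$ for all $i\in C$.
\end{itemize}

\begin{proposition}\label{prop:conn}
After a successful run, for every coherent set $C$ and every $i\in C$, some anchor in $C$ is joined in $\mathcal G$ to all other points of $T=(C\cap S)\cup\{i\}$. In particular, $C$ induces a connected subgraph of $\mathcal G$.
\end{proposition}
\begin{proof}
We show by induction on $|A|$ that a call with $T\subset A\cup B$ creates such a star. This is immediate if $|A|<10$, or if $o$ or $o'$ is in $C$. Assume otherwise, and suppose that $T\subset U$ at the start of stage $t$. This is true for $t=1$.

If $E_t$ contains some $a\in C$, then (P2) and $\lambda_t\le\lambda_3$ show that $a$ is joined to all of $T$. Otherwise, by (P1), every function $f$ cut at this stage varies by at most $\delta$ on $T$. Consider one such cut, starting with $T\subset U$.
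\begin{itemize}
\item If $W_0=\emptyset$, the anchors of $T$ have $f<b_0$. Then $f<b_0+\delta=2\lambda_t$ on $T$, and no point of $T$ is deleted.
\item If an anchor of $T$ is deleted, it has $f\ge b_k$. Then $f\ge b_k-\delta$ on $T$, so $T\subset W_{k+1}\cup B'$.
\item If $W_0\ne\emptyset$ and a query of $T$ is deleted, then it lies in $B'$, and it is the only query in $T$. The anchors of $T$ have $f\ge b_k-2\delta=b_{k+1}$, so again $T\subset W_{k+1}\cup B'$.
\end{itemize}
Thus each cut either leaves all of $T$ in $U$ or passes all of $T$ to a recursive call. In the second case the induction hypothesis applies.

It remains to consider the case where $T$ stays in $U$ through stage $3$ and $E_3=E$ does not meet $C$. Then $T$ is contained in the last recursive call, and the induction hypothesis applies again.
\end{proof}

\section{Proofs of Running Time Bounds}\label{app:C}

Consider a matrix with entries $\ip{u_a}{y_i}$, where $u_a,y_i\in\mathbb R^{p'}$ have norm at most one. Fix $\tau\in(0,1]$. An entry is a \emph{target} if its absolute value is at least $\tau$. It is \emph{large} if its absolute value is at least $\kappa=\tau(\tau/2)^\gamma$.

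\begin{lemma}\label{lem:list}
Let the matrix have $n_1\le N$ rows and $n_2\le N$ columns, and let $d_1,d_2\ge1$. Suppose that it has at most $d_1$ large entries in each column, at most $d_2$ in each row, and at most $d_1d_2$ in total. Put $G=(1+n_1/d_1)(1+n_2/d_2)$. With probability at least $1-N^{-10}$, the targets can be listed in time
\begin{equation}\label{eq:cost}
\begin{aligned}
\tO\Big(\MM(d_1,M^2,d_2)&+\Big(d_1+d_2+\frac{n_1+n_2}M\Big)\MM(M,M,M)\\
&+\big((n_1+n_2)M+d_1d_2\big)p'\Big),
\end{aligned}
\end{equation}
where $M=\tO(\tau^{-2}G^{(1+1/\gamma)/2})$.
\end{lemma}
\begin{proof}
A position $(a,i)$ is described by $J=2\lceil\log_2N\rceil$ bits, half for the row and half for the column. Set
\[
Q=100\sqrt{JG},\qquad k=\Big\lceil\frac{\log Q}{\gamma\log(4/\tau^2)}\Big\rceil,\qquad M=\big\lceil Q(4/\tau^2)^k\big\rceil .
\]
Then $\kappa^{2k}\le\tau^{2k}/Q$ and $M\le8\tau^{-2}Q^{1+1/\gamma}$.

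\emph{Features.} Take independent vectors $z_{rt}\sim\N(0,I_{p'})$, and let $\phi(x)\in\mathbb R^M$ have coordinates $M^{-1/2}\prod_{t=1}^k\ip{z_{rt}}x$ for $r=1,\dots,M$. The variable $Y_{ai}=\ip{\phi(u_a)}{\phi(y_i)}$ has mean $\ip{u_a}{y_i}^k$. Since $\mathbb E\,\ip zu^2\ip zy^2\le3$, its variance is at most $3^k/M\le\tau^{2k}/Q$. Let $\phi'$ be an independent copy of $\phi$, define $Y'_{ai}$ from it, and put $Z_{ai}=Y_{ai}Y'_{ai}$.

For a target, Chebyshev's inequality gives $|Z_{ai}|\ge\tau^{2k}/4$ except with probability $8/Q\le0.08$. For an entry that is not large, $\mathbb EZ_{ai}^2\le4\tau^{4k}/Q^2$.

\emph{One round.} Assign the rows independently and uniformly to $\lceil20d_1\rceil$ groups, and the columns to $\lceil20d_2\rceil$ groups. A row group and a column group form a block. Draw independent random signs $e_a$ and $e'_i$. For each block and each of the $J$ bits, compute $\sum e_ae'_iZ_{ai}$ over the positions in the block that have this bit equal to one. Read the bit as one if the sum has absolute value at least $\tau^{2k}/8$. This gives one candidate position per block, which is checked directly.

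Fix a target. The probability that its block contains another large entry is at most $1/20+1/20+1/400<0.11$. The three terms account for its column, its row, and all other entries. The expected number of entries in its block is at most $G$. The products $e_ae'_i$ are orthonormal and independent of the groups and the features. So the entries that are not large contribute, to each of the $J$ sums, a term with second moment at most $4G\tau^{4k}/Q^2$. The probability that one of these terms has absolute value at least $\tau^{2k}/8$ is at most $256JG/Q^2<0.03$.

The target is therefore read correctly with probability at least $1-0.08-0.11-0.03>3/4$. After $\lceil12L\rceil$ independent rounds, all targets have been found with probability at least $1-N^{-10}$.

\emph{Cost.} Each sum is the Frobenius inner product of two $M\times M$ matrices,
\[
\sum_ae_a\phi(u_a)\phi'(u_a)^T\qquad\text{and}\qquad\sum_ie'_i\phi(y_i)\phi'(y_i)^T,
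\]
where one of the two groups is restricted by the bit. Any $M$ terms of such a matrix are added up by one product of $M\times M$ matrices. This gives the second term of \eqref{eq:cost}. For a given bit, the inner products of all blocks form one matrix product with inner dimension $M^2$, which gives the first term. Computing the features and checking the candidates gives the third term.
\end{proof}

The algorithm controls only the columns of $\Gamma$, so rows with many large entries need separate treatment.

\begin{proposition}\label{prop:list}
Let $10\le n\le N$ and $g=\lfloor n^\alpha\rfloor$. Suppose that the matrix has at most $n$ rows, at most $n$ columns, and at most $\Lambda n/g^2$ large entries in each column. With probability $1-O(N^{-10})$, its targets can be listed in time $\tO(n^{1+\beta}\tau^{-6}p')$.
\end{proposition}
\begin{proof}
Add zero columns so that there are exactly $n$. Sample $g$ columns with replacement and compute them, in time $O(ngp')$. Call a row heavy if at least $\Lambda/2$ of its sampled entries are large, and light otherwise. By Chernoff's bound, except with probability $ne^{-\Lambda/12}$, every light row has at most $\Lambda n/g$ large entries and every heavy row has at least $\Lambda n/(4g)$. There are at most $\Lambda n^2/g^2$ large entries in total, so at most $4n/g$ rows are heavy.

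Apply Lemma \ref{lem:list} twice:
\[
\begin{array}{llll}
\text{light rows:}&d_1=\Lambda n/g,&d_2=\Lambda n/g,&G\le4g^2;\\
\text{heavy rows:}&d_1=\Lambda n/g^2,&d_2=n,&G\le4g .
\end{array}
\]
The factor $\tau^{-2}$ in $M$ contributes at most $\tau^{-6}$ to \eqref{eq:cost}. We omit it below, together with $p'$ and the logarithms.

In setting (a), put $\omega'=\min(3,\omega+\eta/2)$ and split the rectangular products into square ones. For the light rows $M\le n^{(1+1/\gamma)/3}$. Up to a factor $n^{1/\gamma}$, the three terms of \eqref{eq:cost} are then at most
\[
n^{2\omega'/3},\qquad n^{(2+\omega')/3},\qquad n^{4/3}.
\]
For the heavy rows $M\le n^{(1+1/\gamma)/6}$, and up to the same factor the terms are at most
\[
n^{(2+\omega')/3},\qquad n^{1+\omega'/6},\qquad n^{4/3}.
\]
Since $\omega'\ge2$, all six exponents are at most $2\omega'/3$. Finally, $2\omega'/3+1/\gamma\le1+\beta$.

In setting (b), both applications have $M\le g^{1+1/\gamma}\le n^{0.075}$ and $d_1,d_2\ge n^{0.975}$. Thus $M^2\le\min(d_1,d_2)^{0.17}$. By (F3), the first term is at most $d_1d_2n^{o(1)}=n^{2-\eta/40+o(1)}=O(n^{1+\beta})$. The other two terms are $O(n^{1.225}+n^{2-\eta/40})$.
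\end{proof}

\begin{proposition}\label{prop:time}
With probability $1-O(N^{-7})$, the run of \textsc{Link} on the whole collection is successful and takes time $\tO(N|S|^\beta\lambda_1^{-6}p')$.
\end{proposition}
\begin{proof}
Consider one call, and condition on $o,o'$ and $E$. We first check the hypothesis of Proposition \ref{prop:list} at each stage, with $\tau=\lambda_t$. Note that $g^3\le n$, so $\Lambda g\le\Lambda n/g^2$.

At stage $1$, the size of $E_1$ has mean at most $\Lambda g/2$. It is at most $\Lambda g$ except with probability $e^{-\Lambda/6}$, and then the hypothesis is trivial.

At stage $t+1$, for $t=1,2$, the threshold for a large entry is $\kappa=2\lambda_t$ by \eqref{eq:par}. Put
\[
R_t(i)=\{a\in E:|\Gamma(a,i)|\ge2\lambda_t\}.
\]
These sets do not depend on $E_1$ or $E_2$. After \textsc{Cut}$(f)$ at stage $t$, no active point has $f\ge2\lambda_t$. So if $i$ is still active after stage $t$, then $E_t\cap R_t(i)=\emptyset$. If $|R_t(i)|>n/g^t$, this has probability at most $e^{-\Lambda/2}$. By a union bound over $i$, we may assume that every point active after stage $t$ has $|R_t(i)|\le n/g^t$.

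For $t=2$ this is the hypothesis needed at stage $3$. For stage $2$, take any $i$ with $|R_1(i)|\le n/g$. The size of $E_2\cap R_1(i)$ has mean at most $\Lambda g/2$, so it is at most $\Lambda g$ except with probability $e^{-\Lambda/6}$.

Each stage has $O(1+|B|/n)$ batches. The cuts cost $O(K)$ per listed entry and per row. Hence, except with probability $O(N^{-9})$, the call performs its own steps correctly in time
\[
\tO\big((n^{1+\beta}+|B|n^\beta)\lambda_1^{-6}p'\big).
\]

As long as no call fails, Lemma \ref{lem:cut} shows that the recursion has depth $O(L)$. At each depth the query sets are disjoint and $\sum|A|^{4/3}\le|S|^{4/3}$. In particular, at most $O(N^{4/3}L)$ calls have $A\ne\emptyset$, so the probability that some call fails is $O(N^{-7})$. Since $1+\beta\ge4/3$, we also have $\sum|A|^{1+\beta}\le|S|^{1+\beta}$ at each depth. Summing the costs over all calls proves the bound.
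\end{proof}

\section{Proofs of Theorems \ref{thm1} and \ref{thm2} and Corollary \ref{cor}}\label{app:D}

\begin{proof}[Proof of Theorem \ref{thm1}]
If $|S|<N$, the probability that $S$ misses some cluster is at most $me^{-5L}\le N^{-4}$. If $|S|=N$, it meets every nonempty cluster. So, with probability at least $1-N^{-2}$, the set $S$ meets every nonempty cluster and the events of Lemma \ref{lem:reg} and Proposition \ref{prop:time} hold. We work on this event, with the projected points.

Let $C=C_j$ be $\epsilon$-isolated with $|C|\ge2$. Let $\mu$ be its projected center, and scale so that $v_j=1$. Then $C$ is $\theta$-regular, and every $o\notin C$ satisfies
\[
\|x_o-\mu\|^2\ge(1-\theta/3)(1+\epsilon)\ge1+\epsilon/2 .
\]
Lemma \ref{lem:stab} gives (P1), because $6\theta=\delta$. Lemma \ref{lem:sig}(i) gives (P2). By Proposition \ref{prop:conn}, $C$ induces a connected subgraph of $\mathcal G$.

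By (R1), the squared distances within $C$ lie in $[2-4\theta,2+4\theta]$. By \eqref{eq:dist}, the squared distances from $C$ to other points are at least $(1-2\theta)(2+\epsilon/2)$. Since $\theta\le\epsilon/200$,
\[
(1+\epsilon/8)(2+4\theta)<(1-2\theta)(2+\epsilon/2),\qquad (1+\epsilon/8)(2-4\theta)\ge2+4\theta .
\]
The first inequality shows that $C$ is persistent, with $t=2+4\theta$. Now suppose that a proper subset of $C$ with at least two points is a component of $\mathcal G_t$. Then $t\ge2-4\theta$, and by the second inequality all of $C$ is connected in $\mathcal G_{(1+\epsilon/8)t}$. That subset is therefore not persistent. So $C$ is a minimal persistent set, and it is returned.

For the running time, $p'=\tO(\lambda_1^{-2})$ and $|S|=\tO(1/w)$. By Proposition \ref{prop:time} and \eqref{eq:num}, \textsc{Link} takes time $\tO(Nw^{-\beta}\epsilon^{-4s})$. This bound allows $O(p')$ operations for each edge, so it also covers computing the edge lengths. Kruskal's algorithm finds the values of $t$ at which each component of $\mathcal G_t$ appears and disappears, and hence the minimal persistent sets, in time nearly linear in the number of edges. The projection takes time $\tO(Np+Np')$.
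\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Project the extended collection, and run \textsc{Link} with the $m$ centers as anchors and the observations as queries. Label each observation by the nearest center among its neighbors in $\mathcal G$, if it has any. The running time follows from Proposition \ref{prop:time} as above.

Work on the events of Lemma \ref{lem:reg} and Proposition \ref{prop:time}, with the projected points. Fix $j$ and scale so that $v_j=1$. All other centers are at distance at least $\epsilon/2$ from $\mu_j$, and $\mu_j$ is the only anchor in $C_j^+$. By Lemmas \ref{lem:stab} and \ref{lem:sig}(ii), $C_j^+$ is coherent. By Proposition \ref{prop:conn}, every $i\in C_j$ is joined to $\mu_j$. For $k\ne j$ and $h=\mu_j-\mu_k$, (R2) gives
\[
\|x_i-\mu_k\|^2-\|x_i-\mu_j\|^2=\|h\|^2+2\ip{\xi_i}h\ge\|h\|(\|h\|-2\theta)>0 .
\]
So $i$ receives the label $j$.
\end{proof}

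\begin{proof}[Proof of Corollary \ref{cor}]
Here $q=p$ and $v_j=v=\sigma^2p$ for all $j$.

(i) On the event of Lemma \ref{lem:reg}, apply \eqref{eq:dist} to the extended collection before the projection. For $i\in C_k$ and $j\ne k$,
\[
\|x_i-\mu_j\|^2\ge(1-2\theta)(v+\Delta^2)\ge(1-2\theta)(1+2\epsilon)v\ge(1+\epsilon)v .
\]
Thus all clusters are $\epsilon$-isolated on the event used in the proof of Theorem \ref{thm1}.

(ii) and (iii). Use setting (b) with
\[
\epsilon=64\big(c_0L(\log L)^2/p\big)^{1/(2+\eta)} .
\]
If $c_1\ge64^3c_0$, then $\epsilon\le1$. Assumption \ref{ass} holds with equality, and $\epsilon^{-4s}\le p^4$. Since $1/(2+\eta)\ge1/2-\eta/4$,
\[
\epsilon\le64\sqrt{c_0L}\,(\log L)\,p^{-1/2+\eta/4}.
\]
The hypothesis of (ii) therefore implies $\Delta^2\ge2\epsilon\sigma^2p$, and part (i) applies. The hypothesis of (iii) implies $\Delta\ge\epsilon\sigma\sqrt p$, and Theorem \ref{thm2} applies.
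\end{proof}

\end{document}
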